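\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{natbib}
\setcitestyle{authoryear,round}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\beps}{\bar\epsilon}
\DeclareMathOperator{\cond}{cond}

\title{Robust estimation via Mahalanobis distances has exponential bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard high-breakdown estimators of multivariate location and scatter, including the minimum covariance determinant (MCD) and the S-, MM- and $\tau$-estimators, weight each point by its Mahalanobis distance. Their breakdown point says that their bias is finite. We ask how large it is, and find that this whole family fails in high dimensions.

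For the MCD at the Gaussian model, we give a closed formula for the maximum bias over all contaminations, with relative error exponentially small in the dimension $d$. With an $\epsilon$ fraction of outliers, the bias is $\exp(\Theta(\epsilon d))$.

Neither a better weight function nor a better initialization gives polynomial bias. We construct one contamination under which \emph{every} stationary point, for \emph{every} weight function, distorts the shape of the data by a factor $\exp(\Omega(\epsilon\sqrt d))$. For non-increasing weights the factor is $\exp(\Omega(\epsilon d))$. When the weights are bounded the location is wrong by as much, and for bounded non-increasing weights this already happens with $O(d)$ samples. Both exponents are attained, and the leading constants agree as $\epsilon\to0$. In contrast, when the determinant is replaced by the operator norm, every stationary point is known to have dimension-free bias.
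\end{abstract}

\tableofcontents

\section{Introduction and main results}

We consider estimating the mean and covariance of a Gaussian in $\bR^d$ when an $\epsilon$ fraction of the data is arbitrary. The \emph{maximum bias} of an estimator is its worst error over all such contaminations, given infinitely many samples. Its \emph{breakdown point} is the value of $\epsilon$ at which the maximum bias becomes infinite.

\citet{maronna1976} found that multivariate M-estimators break down at $\epsilon\approx 1/d$. The response was a generation of estimators with breakdown point $1/2$ in every dimension \citep{rousseeuw1985,davies1987,lopuhaa1991,kent1996,tatsuoka2000}, which are now the textbook methods \citep{maronna2019}. A second generation, starting with \citet{diakonikolas2016} and \citet{lai2016}, bounds the bias directly and runs in polynomial time. The two can look very much alike.

\begin{example}[Minimum covariance determinant]\label{ex.mcd}
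Let $p$ be the contaminated distribution. Let $\Delta_\alpha(p)$ be the set of distributions $q\le p/\alpha$ with finite second moments, that is, those obtained by keeping an $\alpha$ fraction of $p$. The MCD \citep{rousseeuw1985} solves
\begin{equation}\label{eq.mcd}
\text{minimize }\ \det\Sigma_q\qquad\text{subject to }\ q\in\Delta_\alpha(p),
\end{equation}
and reports the mean $\mu_q$ and a multiple of the covariance $\Sigma_q$.
\end{example}

Suppose we take $\alpha=1-\epsilon$ and replace the determinant by the operator norm $\|\Sigma_q\|$. \citet{zhu2020} proved that every first-order stationary point of the resulting problem has bias $O(\sqrt\epsilon)$, for $\epsilon$ bounded away from $1/3$; see also \citet{cheng2020} and \citet{oliveira2026}. They pointed out the resemblance to~\eqref{eq.mcd}, and noted that the maximum bias of the MCD was largely unknown. Is the difference between the two generations only computational? Our first result shows that it is also statistical (formal version in Theorem~\ref{thm.mcd}).

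\begin{theorem}[Informal]
Fix $0<\epsilon<\alpha\le1-\epsilon$. The maximum bias of the MCD mean is $(1\pm e^{-\Omega(d)})\sqrt{\epsilon\Lambda/(\alpha-\epsilon)}$, where $\Lambda$ is an explicit ratio of truncated $\chi^2$ moments. In particular, the maximum bias equals
\[
\Big(\frac{\alpha}{\alpha-\epsilon}\Big)^{d/2}e^{O(\sqrt d)}.
\]
\end{theorem}

For $d=100$, $\epsilon=0.1$ and $\alpha=3/4$, the formula evaluates to roughly $1500$ standard deviations.

Two repairs suggest themselves. One could replace hard trimming by a better weight function. One could also give up the global minimum, which is intractable anyway, and run a local search from a good starting point. The following definition covers both. Write
\[
D_q(x)=(x-\mu_q)^\top\Sigma_q^{-1}(x-\mu_q).
\]

\begin{definition}[Elliptical and monotone stationary points]\label{def.stationary}
Let $q$ be a distribution with finite, nonsingular covariance and with density $W$ relative to $p$.
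\begin{itemize}
\item We call $q$ an \emph{elliptical stationary point} of $p$ if $W(x)=w(D_q(x))$ for some measurable $w\ge0$.
\item We call $q$ a \emph{monotone stationary point} of $p$ if, on a set of full $p$-measure, $D_q(x)<D_q(x')$ implies $W(x)\ge W(x')$.\footnote{This allows ties to be broken arbitrarily. If $D_q$ has no atoms under $p$, then $W=w(D_q)$ almost surely for the non-increasing function $w(r)=\sup\{W(x):D_q(x)>r\}$, because $w$ has countably many jumps.}
\end{itemize}
\end{definition}

The function $w$ may depend on $d$, on $\epsilon$, on the data, and even on the true parameters. Our main result is that none of this freedom is enough (formal versions in Theorems~\ref{thm.main} and~\ref{thm.finite}).

\begin{theorem}[Informal]\label{thm.informal}
Fix $\epsilon\in(0,1/2)$ and let $\beps=\epsilon/(1-\epsilon)$. There are $\epsilon$-contaminations of $N(0,I_d)$ under which the ratio of the longest to the shortest axis of $\Sigma_q$ is at least
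\begin{align*}
&\exp\big((1-o(1))\,\beps\sqrt{\pi d}\,\big)&&\text{at every elliptical stationary point},\\
&\exp\big((1-o(1))\,\beps\, d/2\big)&&\text{at every monotone stationary point}.
\end{align*}
If $q\in\Delta_{2\epsilon}(p)$, the same lower bounds hold for $\|\mu_q\|$.
\end{theorem}

Both exponents are attained up to a factor that tends to $1$ as $\epsilon\to0$: the first by a smoothed minimum volume ellipsoid, and the second by the MCD (Corollary~\ref{cor.minimax}). The lower bounds are also uniform in $\epsilon$. Thus an estimator with non-increasing weights can have bias polynomial in $d$ only when $\epsilon=O(\log d/d)$. In this sense the high-breakdown estimators with such weights move Maronna's barrier by only a logarithmic factor.

Earlier work examined particular estimators, mostly under point-mass contamination, and observed that their bias grows quickly with $d$ \citep{yohai1990,rocke1996,adrover2002}. The general lower bound of \citet{he1993} is of order $\epsilon\sqrt d$. We are not aware of an earlier super-polynomial lower bound that holds for all weight functions or for all stationary points. Appendix~\ref{app.classical} gives a fuller comparison.

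\subsection{Estimators that return stationary points}

Consider a criterion in $(\mu,\Sigma)$ that depends only on $\det\Sigma$ and on $\bE_p[\rho(D)]$, where $D=(X-\mu)^\top\Sigma^{-1}(X-\mu)$ and $\rho$ is non-decreasing. Perturbing $(\mu,\Sigma)$ with the determinant held fixed gives the estimating equations
\begin{equation}\label{eq.estimating}
\bE_p[\rho'(D)(X-\mu)]=0,\qquad \bE_p[\rho'(D)(X-\mu)(X-\mu)^\top]\propto\Sigma .
\end{equation}
These say that $q\propto\rho'(D)\,p$ is an elliptical stationary point, and a monotone one if $\rho$ is concave. Under their usual conditions, equations of this form hold for S-estimators \citep{davies1987,lopuhaa1989}, $\tau$-estimators \citep{lopuhaa1991}, constrained M-estimators \citep{kent1996}, MM-estimators \citep{tatsuoka2000}, and minimum density power divergence estimators \citep{basu1998}. They also hold for the estimator of \citet{rocke1996}, which was designed for high dimensions.

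For the MCD, the gradient of $\log\det\Sigma_q$ with respect to $q$ is $D_q$, up to an additive constant. A first-order stationary point of~\eqref{eq.mcd} therefore keeps the $\alpha$ fraction of the data with the smallest $D_q$, and is monotone. This includes every fixed point of the concentration steps used in FAST-MCD \citep{rousseeuw1999} and DetMCD \citep{hubert2012}.

The condition $q\in\Delta_{2\epsilon}(p)$ is mild. For example, the bisquare S-estimator has $\rho(r)=1-(1-r)_+^3$ and $\bE_p[\rho(D)]=1/2$. Its weight $(1-r)_+^2$ lies between $1-\rho(r)$ and $1$, so $q\in\Delta_{1/2}(p)$.

\subsection{Constructing the contamination}

Under $q$, the mean of $D_q$ is $d$, and each direction contributes exactly $1$. A weight function that keeps typical good points must therefore keep points with $D_q\approx d$. In particular, it keeps an outlier that lies about $\sqrt d$ standard deviations away along a single axis. A mass of order $1/d$ of such outliers doubles the fitted standard deviation along that axis. This observation underlies the $1/d$ bound for M-estimators \citep{maronna1976,huber1981,hampel1986}.

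High-breakdown estimators avoid that bound by ignoring distant points. However, after the standard deviation has doubled, points twice as far away are no longer distant. We therefore spread the outliers along a line, uniformly on a logarithmic scale. A budget of $\epsilon$ pays for order $\epsilon d$ doublings, and no stationary point can stop partway.

A general weight function can do better by also discarding points that are too \emph{close} to the center. The distances of the good points occupy a shell of relative width $1/\sqrt d$. This raises the price of a doubling from $1/d$ to $1/\sqrt d$, and we show that it cannot be raised further.

\subsection{Notation and the corruption model}

We write $\gamma$ for the standard Gaussian, $\varphi$ and $\Phi$ for its density and distribution function, and $F_k$ for the distribution function of $\chi^2_k$. The norm $\|\cdot\|$ is the Euclidean or operator norm. The ratio of the largest to the smallest eigenvalue of $\Sigma$ is $\cond(\Sigma)$. It is unaffected by consistency factors, and it equals $1$ at the true parameters.

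We use Huber's model $p=(1-\epsilon)\gamma+\epsilon\nu$ with $\nu$ arbitrary. By affine equivariance, it is no restriction to take the good distribution to be standard. Our lower bounds only add points, so they also hold under total variation corruption. We repeatedly use the fact that a density on $\bR$ bounded by $M$ has variance at least $1/(12M^2)$. Together with Cauchy--Schwarz, it gives
\begin{equation}\label{eq.deletion}
g\le\gamma/\beta\quad\Longrightarrow\quad \Sigma_g\succeq\tfrac{\pi}{6}\beta^2I\quad\text{and}\quad\|\mu_g\|\le\beta^{-1/2}
\end{equation}
for every distribution $g$.

\section{Distance-based estimators: a landscape theory}\label{sec.landscape}

We first treat the population problem with arbitrary weights. We then give a finite-sample version for monotone weights that does not need Gaussianity.

\subsection{Every stationary point is exponentially biased}

Write $x=(t,y)$ with $t\in\bR$ and $y\in\bR^k$, where $k=d-1$. For $T\ge1$, let
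\[
\psi(t)=\begin{cases}e^{t},&t<0,\\ e^{-t/T}/(1+t),&t\ge0,\end{cases}
\qquad Z=\int_\bR\psi\in[1,\,3+\log T].
\]
Let $\nu_T$ be the distribution on the line $\{y=0\}$ under which $t$ has density $\psi/Z$.

\begin{theorem}[No good stationary points]\label{thm.main}
There are a constant $d_0$ and a sequence $\eta_d\to0$ such that the following holds for all $d\ge d_0$ and $\epsilon\in(0,1/2)$. Let $m=\sqrt{\pi d}$ in the elliptical case and $m=d/2$ in the monotone case, and set
\[
T=\exp\big((1-\eta_d)\,\beps\,m-4\big).
\]
Assume $T\ge d$, and let $p=(1-\epsilon)\gamma+\epsilon\nu_T$. Then every elliptical (respectively, monotone) stationary point $q$ of $p$ satisfies
\begin{equation}\label{eq.shape}
\sqrt{\cond(\Sigma_q)}\ge T/d .
\end{equation}
If moreover $q\in\Delta_\alpha(p)$ with $\alpha\ge\max\{2\epsilon,1/d\}$, then
\begin{equation}\label{eq.location}
\|\mu_q\|\ge\frac{\alpha^2T}{32d^3}-\frac2\alpha .
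\end{equation}
\end{theorem}

When $T<d$, both inequalities are trivial. The proof uses three lemmas. The first shows that a stationary point has to be aligned with the line of outliers.

\begin{lemma}[Alignment]\label{lem.align}
Let $q$ be an elliptical stationary point of $(1-\epsilon)\gamma+\epsilon\nu_T$. Then $\mu_q=(s,0)$ and $\Sigma_q=\mathrm{diag}(L^2,B^{-1})$ for some $s\in\bR$, $L>0$ and $k\times k$ matrix $B\succ0$.
\end{lemma}

\begin{proof}
Let $s$ and $L^2$ be the mean and variance of $t$ under $q$. Let $c(t)$ be the affine least-squares prediction of $y$ from $t$ under $q$. Let $\xi=y-c(t)$ be the residual, and let $B^{-1}$ be its covariance. Then
\[
D_q=(t-s)^2/L^2+\xi^\top B\xi,\qquad \bE_q[c(t)^\top\xi]=0 .
\]
We must show that $c\equiv0$.

On the outliers $\xi=-c(t)$, so they contribute a non-positive amount to $\bE_q[c(t)^\top\xi]$. For the Gaussian part, we use $\varphi(\xi+c)=\varphi(\xi)e^{-c^\top\xi-\|c\|^2/2}$ and the fact that $D_q$ is even in $\xi$. Averaging over $\pm\xi$ shows that the Gaussian contribution is
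\[
-(1-\epsilon)\iint w(D_q)\,\varphi(t)\varphi(\xi)\,e^{-\|c(t)\|^2/2}\;c(t)^\top\xi\,\sinh\!\big(c(t)^\top\xi\big)\,d\xi\,dt .
\]
Since $\Sigma_q$ is nonsingular, $q$ is not supported on the line, so $w(D_q)>0$ on a set of positive Lebesgue measure. If $c\not\equiv0$, then $c(t)^\top\xi\ne0$ almost everywhere, and the Gaussian contribution is strictly negative. This is a contradiction.
\end{proof}

The second lemma bounds the pull of the good points on each shell $\{D_q=r\}$. The third shows that every shell meets enough outliers. We prove both in Appendix~\ref{app.landscape}. Let $\delta=k^{-1/4}$.

\begin{lemma}\label{lem.good}
Let $(t,y)\sim\gamma$, $U=(t-s)^2/L^2$ and $R=y^\top By$. Assume $d\ge4$ and $L\sqrt{\|B\|}\le T/d$. Write $h=L\sqrt r$. For every measurable $w\ge0$,
\[
\bE\big[w(U+R)\,R\,\one\{kU<R\}\big]\le e^{8/\sqrt d}\,\kappa\int_0^\infty w(r)\,e^{-2h/T}\,\bP(|t-s|\le\delta h)\,dr,
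\]
where $\kappa=\sqrt{k/(4\pi)}$. If $w$ is non-increasing, the same holds with $\kappa=1/(1-\delta^2)$.
\end{lemma}

\begin{lemma}\label{lem.window}
Let $t\sim N(0,1)$. As $d\to\infty$, uniformly over $T\ge d$, $s\in\bR$ and $h>0$,
\[
e^{-2h/T}\,\bP(|t-s|\le\delta h)\le(1+o(1))\,h\,\psi(s+h).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Under $p$, the distance $D_q$ has no atoms. So in both cases $q$ has density $w(D_q)$, and in the monotone case $w$ is non-increasing. By Lemma~\ref{lem.align}, $D_q=U+R$ with $U=(t-s)^2/L^2$ and $R=y^\top By$. Since $\bE_q[U]=1$ and $\bE_q[R]=k$,
\begin{equation}\label{eq.balance}
\bE_p\big[w(U+R)(kU-R)\big]=0 .
\end{equation}

\emph{Shape.} Since $\cond(\Sigma_q)\ge L^2\|B\|$, it is enough to prove that
\begin{equation}\label{eq.long}
L\sqrt{\|B\|}>T/d .
\end{equation}
Suppose this fails. With $h=L\sqrt r$, let
\[
H=\int_0^\infty w(r)\,h\,\psi(s+h)\,dr .
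\]
The outliers have $R=0$. Keeping only those with $t>s$ and substituting $t=s+h$, we see that their contribution to~\eqref{eq.balance} is at least $\epsilon kH/(2Z)$. In particular $H<\infty$. Also $H>0$, because $w$ is positive on a set of positive measure. The contribution of the good points is at least $-(1-\epsilon)\bE_\gamma[w(U+R)R\one\{kU<R\}]$. Hence
\begin{align*}
\frac{\epsilon k}{2Z}H
&\le(1-\epsilon)\,\bE_\gamma\big[w(U+R)R\one\{kU<R\}\big]\\
&\stackrel{(i)}{\le}(1-\epsilon)\,e^{8/\sqrt d}\kappa\int_0^\infty w(r)e^{-2h/T}\,\bP(|t-s|\le\delta h)\,dr\\
&\stackrel{(ii)}{\le}(1+o(1))(1-\epsilon)\,\kappa H .
\end{align*}
Here (i) is Lemma~\ref{lem.good} and (ii) is Lemma~\ref{lem.window}. In both cases $k/(2\kappa)=(1-o(1))m$. Dividing by $H$ therefore gives $Z\ge(1-\eta_d)\beps m$ for a sequence $\eta_d\to0$ that depends only on $d$. We use this sequence in the definition of $T$. Then $Z\le3+\log T=(1-\eta_d)\beps m-1$, a contradiction. This proves~\eqref{eq.long} and~\eqref{eq.shape}.

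\emph{Location.} Let $q\le p/\alpha$ with $\alpha\ge2\epsilon$. The good points carry at least half of the mass of $q$, and their normalized distribution is at most $2\gamma/\alpha$. By~\eqref{eq.deletion}, $\Sigma_q\succeq\frac{\pi}{48}\alpha^2I\succeq\frac{1}{16}\alpha^2I$. So $\|B\|\le16/\alpha^2$, and~\eqref{eq.long} gives $L\ge\alpha T/(4d)$.

The tails of $\psi$ and $\varphi$ give $\bE_p[t^2\one\{|t|>dT\}]\le CT^2e^{-d/2}$ for an absolute constant $C$. For $\alpha\ge1/d$ and large $d$, it follows that
\[
L^2\le\bE_q[t^2]\le dT\,\bE_q|t|+CT^2e^{-d/2}/\alpha\le dT\,\bE_q|t|+L^2/2 .
\]
Thus $\bE_q|t|\ge\alpha^2T/(32d^3)$. Finally, $\bE_p[\max(-t,0)]\le1$, so $s=\bE_q[t]\ge\bE_q|t|-2/\alpha$. This is~\eqref{eq.location}.
\end{proof}

\subsection{Application to finite samples and general distributions}

For monotone weights, the same failure occurs at any good distribution that is not degenerate. Say that $G$ is \emph{$(\alpha,K)$-regular}, where $K\ge1$, if it is supported in $\{\|x\|\le K\sqrt d\}$ and every distribution $g\le2G/\alpha$ satisfies $\|\mu_g\|\le K$ and $\Sigma_g\succeq K^{-2}I$.

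\begin{theorem}\label{thm.finite}
Let $G$ be $(\alpha,K)$-regular, $\epsilon\le\alpha/2$, $d\ge d_0(\alpha,K)$ and $J=\lfloor\epsilon d/40\rfloor\ge1$. Let $\nu$ be supported on $\{2^je_1:1\le j\le J\}$, with mass at least $1/(2J)$ on each point, and let $p=(1-\epsilon)G+\epsilon\nu$. Then every monotone stationary point $q\in\Delta_\alpha(p)$ satisfies
\[
\|\mu_q\|\ge\frac{2^J}{K^4d}-K .
\]
\end{theorem}

The proof is in Appendix~\ref{app.finite}. There we also check that the empirical distribution of $N$ Gaussian samples is $(\alpha,K(\alpha))$-regular with probability $1-e^{-\Omega(d)}$, whenever $C(\alpha)d\le N\le e^d$. So a data set of size $O(d)$ can make every fixed point of FAST-MCD exponentially wrong, including any reached from the true parameters. The positions of the outliers do not depend on the good samples.

\section{From stationary points to the global minimum}\label{sec.mcd}

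We now compute the maximum bias of the MCD. For $\beta\in(0,1]$, let
\[
c_k(\beta)=\frac1{k\beta}\int_0^\beta F_k^{-1}(u)\,du .
\]
Conditioned on the centered ball of mass $\beta$, the Gaussian $N(0,I_k)$ has covariance $c_k(\beta)I$. The next lemma says that no other deletion has smaller determinant. This fact is due to \citet{butler1993}; we include a proof in Appendix~\ref{app.mcd}.

\begin{lemma}\label{lem.det}
If $g\le N(0,I_k)/\beta$, then $\det\Sigma_g\ge c_k(\beta)^k$. The function $c_k$ is increasing, and for $\beta'\le\beta$,
\[
1-\sqrt{2/(k\beta)}\le c_k(\beta)\le1,\qquad \beta c_k(\beta)-\beta'c_k(\beta')\le\sqrt{3(\beta-\beta')}.
\]
\end{lemma}

Fix $0<\epsilon<\alpha\le1-\epsilon$, and define
\begin{equation}\label{eq.lambda}
\beta_0=\frac{\alpha}{1-\epsilon},\qquad\beta_1=\frac{\alpha-\epsilon}{1-\epsilon},\qquad
\Lambda=\Big(\frac{\alpha}{\alpha-\epsilon}\Big)^{d-1}\frac{c_d(\beta_0)^d}{c_{d-1}(\beta_1)^{d-1}} .
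\end{equation}
By Lemma~\ref{lem.det}, $\log\Lambda=d\log\frac{\alpha}{\alpha-\epsilon}+O(\sqrt d)$. In this section, implied constants depend on $\epsilon$ and $\alpha$.

\begin{theorem}[Maximum bias of the MCD]\label{thm.mcd}
For every $d\ge2$ and every $\nu$, every solution $q$ of~\eqref{eq.mcd} satisfies
\[
\|\Sigma_q\|\le\Lambda,\qquad \|\mu_q\|\le\sqrt{\frac{\epsilon\Lambda}{\alpha-\epsilon}}+\beta_1^{-1/2}.
\]
For all large $d$, there is a point mass $\nu$ for which~\eqref{eq.mcd} has a solution, and every solution satisfies
\[
\|\Sigma_q\|\ge\big(1-O(\Lambda^{-1/8})\big)\Lambda,\qquad
\|\mu_q\|\ge\big(1-O(\Lambda^{-1/8})\big)\sqrt{\frac{\epsilon\Lambda}{\alpha-\epsilon}} .
\]
\end{theorem}

\begin{proof}
Let $\theta_*=\epsilon/\alpha$, $K=\beta_1^{-1/2}$ and $V=c_d(\beta_0)^d$. Every $q\in\Delta_\alpha(p)$ can be written as $(1-\theta)g+\theta b$, where $b$ comes from the outliers, $\theta\le\theta_*$, and
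\[
g\le\frac{\gamma}{(1-\theta)\beta_0}\le\frac{\gamma}{\beta_1}.
\]
By~\eqref{eq.deletion}, $\|\mu_g\|\le K$. Applying Lemma~\ref{lem.det} to a projection of $g$ gives, for every $v\ne0$,
\begin{equation}\label{eq.minor}
\det\big(\Sigma_g|_{v^\perp}\big)\ge c_{d-1}(\beta_1)^{d-1}=\frac{V}{\Lambda(1-\theta_*)^{d-1}} .
\end{equation}

\emph{Upper bound.} The Gaussian conditioned on the ball of mass $\beta_0$ is feasible, so a solution has $\det\Sigma_q\le V$. Let $v$ be a top eigenvector of $\Sigma_q$. Since $\Sigma_q\succeq(1-\theta_*)\Sigma_g$, inequality~\eqref{eq.minor} yields
\[
V\ge\det\Sigma_q=\|\Sigma_q\|\det\big(\Sigma_q|_{v^\perp}\big)\ge\|\Sigma_q\|\,V/\Lambda .
\]
Moreover, $\|\Sigma_q\|\ge\theta(1-\theta)\|\mu_b-\mu_g\|^2$ and $\mu_q-\mu_g=\theta(\mu_b-\mu_g)$. Hence $\|\mu_q-\mu_g\|^2\le\frac{\theta_*}{1-\theta_*}\Lambda=\frac{\epsilon\Lambda}{\alpha-\epsilon}$.

\emph{Lower bound.} Let $\zeta=\Lambda^{-1/8}$, which is exponentially small in $d$. Put all outliers at $te_1$, where $t>0$ solves
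\[
(1-\theta_*)(1+\theta_*t^2)=(1-\zeta)\Lambda .
\]
Then $t=\Theta(\zeta^{-4})$. A solution of~\eqref{eq.mcd} exists, because the densities bounded by $1/\alpha$ form a weak-$*$ compact set on which the first two moments are continuous.

Consider the candidate that keeps all outliers, together with the good points in the cylinder $\{\|y\|^2\le F_{d-1}^{-1}(\beta_1)\}$. Its covariance is $\mathrm{diag}\big((1-\zeta)\Lambda,\,(1-\theta_*)c_{d-1}(\beta_1)I\big)$, which has determinant $(1-\zeta)V$. We show that every $q$ with $\theta\le\theta_*-\zeta$ does worse.

Let $v=te_1-\mu_g$, so that $\|v\|\ge t-K$. We have $\Sigma_q=(1-\theta)(\Sigma_g+\theta vv^\top)$, and therefore
\begin{equation}\label{eq.twoterms}
\det\Sigma_q=(1-\theta)^d\det\Sigma_g+f(\theta)\,\|v\|^2\det\big(\Sigma_g|_{v^\perp}\big),\qquad f(\theta)=\theta(1-\theta)^d .
\end{equation}
Suppose first that $\theta\le\zeta^4$. By Lemma~\ref{lem.det}, the first term in~\eqref{eq.twoterms} is at least
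\[
\big(c_d(\beta_0)-\sqrt{3\theta/\beta_0}\big)^d\ge\big(1-O(d\zeta^2)\big)V>(1-\zeta)V .
\]
Suppose next that $\zeta^4\le\theta\le\theta_*-\zeta$. By~\eqref{eq.minor}, the second term is at least
\[
\frac{f(\theta)}{f(\theta_*)}\cdot\frac{\theta_*(1-\theta_*)(t-K)^2}{\Lambda}\,V
\ge\frac{f(\theta)}{f(\theta_*)}\big(1-O(\zeta^4)\big)(1-\zeta)V .
\]
It is enough to show that $f(\theta)/f(\theta_*)\ge1+\zeta$. Since $f$ is log-concave, we only need to check the endpoints. For large $d$,
\[
\frac{f(\zeta^4)}{f(\theta_*)}\ge\Lambda^{1/2}e^{-O(\sqrt d)}\ge2,\qquad
\frac{f(\theta_*-\zeta)}{f(\theta_*)}\ge\Big(1-\frac{\zeta}{\theta_*}\Big)(1+\zeta)^d\ge1+\zeta .
\]
Thus every solution has $\theta\in(\theta_*-\zeta,\theta_*]$. The claimed bounds follow from $\|\mu_q\|\ge\theta t-K$ and $\|\Sigma_q\|\ge\theta(1-\theta)(t-K)^2$.
\end{proof}

\begin{remark}
The MCD is usually followed by one reweighting step, which averages all points whose distance is below a cutoff of order $d$. This does not remove the bias. In the example above, $q$ has an atom of mass $\theta$ at $te_1$, so $D_q(te_1)\le1/\theta=O(1)$. All outliers are kept, and the reweighted mean has norm at least $\epsilon t-1=\Theta(\sqrt\Lambda)$.
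\end{remark}

\section{Designing estimators that attain the lower bounds}\label{sec.upper}

Theorem~\ref{thm.mcd} already attains the exponent $\epsilon d$. To attain $\epsilon\sqrt d$, we put all the weight on a thin shell. Let $\rho$ be continuously differentiable and non-decreasing, with $\rho=0$ on $[0,1]$ and $\rho=1$ on $[1+1/d,\infty)$. We solve
\begin{equation}\label{eq.mve}
\text{minimize }\ \det\Sigma\qquad\text{subject to }\ \bE_p\big[\rho\big((X-\mu)^\top\Sigma^{-1}(X-\mu)\big)\big]\le1/2 .
\end{equation}
This S-estimator is a smoothed version of the minimum volume ellipsoid of \citet{rousseeuw1985}.

\begin{theorem}\label{thm.mve}
Fix $\epsilon\in(0,1/2)$ and let $z=\Phi^{-1}((1+\beps)/2)$. For every $\nu$, problem~\eqref{eq.mve} has a solution. Every solution has the form $(\mu_q,c\Sigma_q)$ with $c>0$ and $q$ an elliptical stationary point. Uniformly in $\nu$,
\[
\max\Big\{\|\mu_q\|,\sqrt{\cond(\Sigma_q)}\Big\}\le\exp\big((1+o(1))\,z\sqrt{2d}\,\big).
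\]
\end{theorem}

We defer the proof to Appendix~\ref{app.mve}. Let $B_{\mathrm{ell}}$ and $B_{\mathrm{mon}}$ be the best worst-case values of $\sqrt{\cond(\Sigma_q)}$ over all estimators that return an elliptical or a monotone stationary point, respectively.

\begin{corollary}[Minimax bias of distance-based estimators]\label{cor.minimax}
For fixed $\epsilon\in(0,1/2)$ and $d\to\infty$,
\begin{align*}
\sqrt\pi\,\beps-o(1)&\le\frac{\log B_{\mathrm{ell}}}{\sqrt d}\le\sqrt2\,\Phi^{-1}\Big(\frac{1+\beps}2\Big)+o(1),\\
\frac{\beps}2-o(1)&\le\frac{\log B_{\mathrm{mon}}}{d}\le\frac12\log\frac1{1-\beps}+o(1).
\end{align*}
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm.main}, and the first upper bound is Theorem~\ref{thm.mve}. For the second, take the MCD with $\alpha=1-\epsilon$. It exists for every $p$ and keeps the points of smallest $D_q$ \citep{cator2012}, so it is a monotone stationary point. Theorem~\ref{thm.mcd} bounds its largest eigenvalue by $\Lambda$, and~\eqref{eq.deletion} bounds its smallest eigenvalue below by a constant.
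\end{proof}

The constants in the first line differ by a factor $1+O(\epsilon^2)$, which is below $1.04$ for all $\epsilon\le1/4$. Those in the second line differ by a factor $1+O(\epsilon)$.

\section{Conclusion}

We determined the maximum bias of the MCD in high dimensions, and showed that super-polynomial bias is shared by all estimators that weight points by their own Mahalanobis distance. The cause lies in the landscape. The gradient of the operator norm looks only at the direction of largest variance, so outliers that move the mean stand out. The gradient of the determinant whitens that direction and adds it to $d-1$ others, so each layer of outliers hides the next.

Several questions remain. Our formula for the MCD is an upper bound in every dimension, but we proved it tight only as $d\to\infty$. The constants in Corollary~\ref{cor.minimax} agree only to first order in $\epsilon$. Finally, our results do not cover estimators that search over projections, such as the Tukey median and the Stahel--Donoho estimator.

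\appendix

\section{Connections with earlier work}\label{app.classical}

The trace identity and the idea of placing outliers on a line both come from the breakdown theory of M-estimators \citep{maronna1976,huber1981}; the ``barrow wheel'' of \citet{hampel1986} is a well-known instance. That theory needs $r\,w(r)$ to be non-decreasing, and the high-breakdown estimators violate this condition by design. Theorem~\ref{thm.main} needs no condition on $w$, because its outliers are present at every scale. The idea of judging a robust objective by all of its stationary points is taken from \citet{zhu2020} and \citet{cheng2020}.

In one dimension, \citet{croux2002} derived maximum bias curves for location estimators based on subranges. In higher dimensions, \citet{yohai1990} and \citet{davies1992} studied the minimum volume ellipsoid, and \citet{adrover2002} compared several estimators numerically. Multivariate computations are commonly restricted to point masses. For the MCD, Theorem~\ref{thm.mcd} shows that this restriction loses almost nothing in high dimensions. \citet{rocke1996} observed that S-estimators with the usual weights lose their ability to reject outliers as $d$ grows, and proposed weights that adapt to the dimension. Corollary~\ref{cor.minimax} gives the limit of that approach: it can reduce the exponent from order $\epsilon d$ to order $\epsilon\sqrt d$, and no further.

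\citet{he1993} showed that locally linear estimators have bias at least of order $\epsilon\sqrt d$ as $\epsilon\to0$. Such infinitesimal bounds do not see how the bias compounds at fixed $\epsilon$.

Affine equivariance itself is not responsible for our lower bounds. At the Gaussian model, depth-based estimators are equivariant and have bias $O(\epsilon)$ \citep{chen2018}. The barrier of \citet{chen2023} for equivariant estimators concerns a different setting, in which only a finite covariance is assumed.

\section{Proof for Section~\ref{sec.landscape}}\label{app.landscape}

\subsection{Proof of Lemma~\ref{lem.good}}

Let $\ell=L\sqrt{\|B\|}\le T/d$. Define $\tau(h)=1$ for $h<4\sqrt k\,\ell$, and $\tau(h)=e^{-h^2/(8\ell^2)}$ otherwise. In the first range $2h/T\le8/\sqrt d$. In the second, $h^2/(8\ell^2)\ge h/(2\ell)\ge2h/T$. Hence
\[
\tau(h)\le e^{8/\sqrt d}e^{-2h/T},
\]
and it suffices to bound the expectation by $\kappa\int_0^\infty w(r)\tau(h)\,\bP(|t-s|\le\delta h)\,dr$. We use the inequality
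\begin{equation}\label{eq.chitail}
(x/k)^{k/2}e^{-(x-k)/2}\le e^{-x/4}\qquad(x\ge8k),
\end{equation}
which holds because $1+\log u\le u/2$ for $u\ge8$.

\emph{General weights.} Let $f_R$ be the density of $R$. Condition on $U$ and substitute $r=U+R$. The event $kU<R$ becomes $dU<r$, so the expectation equals
\begin{equation}\label{eq.shell}
\int_0^\infty w(r)\,\bE\big[\one\{dU<r\}\,(r-U)f_R(r-U)\big]\,dr .
\end{equation}
On this event, $|t-s|<h/\sqrt d\le\delta h$ and $r-U\ge r/2$.

Write $R=\|y\|^2\Theta$, where $\Theta\in(0,\|B\|]$ is independent of $\|y\|^2\sim\chi^2_k$. Then
\[
xf_R(x)=\bE[a(x/\Theta)],\qquad a(x)=\frac{(x/2)^{k/2}e^{-x/2}}{\Gamma(k/2)} .
\]
The function $a$ is largest at $x=k$, and Stirling's bound gives $a(k)\le\sqrt{k/(4\pi)}=\kappa$. The ratio $a(x)/a(k)$ is the left side of~\eqref{eq.chitail}. If $h\ge4\sqrt k\,\ell$, then
\[
\frac{r-U}{\Theta}\ge\frac{r}{2\|B\|}=\frac{h^2}{2\ell^2}\ge8k .
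\]
In both ranges of $h$, we conclude that $(r-U)f_R(r-U)\le\kappa\tau(h)$. Substituting this into~\eqref{eq.shell} proves the claim.

\emph{Non-increasing weights.} Here
\[
w(U+R)R\le w(R)R\le\frac1{1-\delta^2}\int_{\delta^2R}^Rw(r)\,dr .
\]
By Tonelli's theorem, the expectation is at most
\[
\frac1{1-\delta^2}\int_0^\infty w(r)\,\bP\big(r\le R\le r/\delta^2,\ kU<R\big)\,dr .
\]
Since $k\delta^4=1$, the event implies $U<\delta^2r$, that is, $|t-s|<\delta h$. By independence, its probability is at most $\bP(R\ge r)\,\bP(|t-s|\le\delta h)$. Finally, $\bP(R\ge r)\le\bP(\chi^2_k\ge h^2/\ell^2)\le\tau(h)$, because the left side of~\eqref{eq.chitail} is the Chernoff bound for $\bP(\chi^2_k\ge x)$. \qed

\subsection{Proof of Lemma~\ref{lem.window}}

Assume $\delta\le1/2$, and let $A=[s-\delta h,s+\delta h]$. For $t\in A$, put
\[
h'=s+h-t\in[(1-\delta)h,(1+\delta)h],\qquad \omega(t)=\frac{\psi(h')}{\psi(h'+t)} .
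\]
We have $h'+t=s+h$ and $\psi(h')\ge e^{-2h/T}/(1+(1+\delta)h)$. Therefore
\[
e^{-2h/T}\int_A\varphi\le\psi(s+h)\,M,\qquad M=\big(1+(1+\delta)h\big)\int_A\omega\varphi .
\]
It remains to show that $M\le(1+o(1))h$. The function $\log\psi$ is $2$-Lipschitz, so $\omega(t)\le e^{2|t|}$.

Suppose $h\le\delta^{-1/2}$. Since $e^{2|t|}\varphi(t)\le3$ for all $t$, we get $M\le3\delta^{-1/2}\cdot6\delta h=o(1)\,h$.

Suppose $h>\delta^{-1/2}$. If $|t|\le h/4$, then both $h'$ and $h'+t$ lie in $[h/4,\infty)$. On that interval $|(\log\psi)'|\le1/T+4/h\le1/d+4\sqrt\delta$. Hence
\[
\int_A\omega\varphi\le\bE\big[e^{(1/d+4\sqrt\delta)|t|}\big]+\bE\big[e^{2|t|}\one\{|t|>\delta^{-1/2}/4\}\big]=1+o(1).
\]
Also $1+(1+\delta)h\le(1+\delta+\sqrt\delta)h$. All error terms depend only on $d$. \qed

\subsection{Proof of Theorem~\ref{thm.finite}}\label{app.finite}

Let $W\le1/\alpha$ be the density of $q$, and write $\|v\|_*=(v^\top\Sigma_q^{-1}v)^{1/2}$. The good points carry at least half of the mass of $q$, and their normalized distribution $g$ satisfies $g\le2G/\alpha$. So
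\[
\Sigma_q\succeq\tfrac12\Sigma_g+\tfrac12(\mu_g-\mu_q)(\mu_g-\mu_q)^\top .
\]
This gives $\|v\|_*\le\sqrt2K\|v\|$ for all $v$, and $\|\mu_g-\mu_q\|_*\le\sqrt2$. Hence $\|\mu_q\|_*\le K_1:=\sqrt2(1+K^2)$. For large $d$, every good point therefore has $D_q\le4K^4d$.

Under $q$, the vector $\Sigma_q^{-1/2}(X-\mu_q)$ has identity covariance. On the outliers, it lies in a fixed two-dimensional subspace. Thus
\begin{equation}\label{eq.trace}
\epsilon\,\bE_\nu[WD_q]\le2,\qquad \bE_G[WD_q]\ge d-2 .
\end{equation}
Choose a good point $x_0$ with $W(x_0)D_q(x_0)\ge d-2$, and let $a=\sqrt{D_q(x_0)}$. Then $a^2\ge\alpha(d-2)$ and $W(x_0)\ge1/(8K^4)$.

Let $a_j=\|2^je_1-\mu_q\|_*$. The triangle inequality gives $a_1\le2\sqrt2K+K_1$ and $a_{j+1}\le2a_j+K_1$. For large $d$, both $a_1$ and $K_1$ are smaller than $a/3$. We claim that $a_j\le a/3$ for all $j\le J$. Otherwise, let $j$ be the first index with $a_j>a/3$. Then $a_j<a$, so monotonicity gives $W(2^je_1)\ge W(x_0)$. It follows that
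\[
\epsilon\,\bE_\nu[WD_q]\ge\frac{\epsilon}{2J}\,W(x_0)\,\frac{a^2}9\ge\frac{\epsilon(d-2)}{18J}>2,
\]
which contradicts~\eqref{eq.trace}.

In particular, $W(2^Je_1)\ge1/(8K^4)$. All outliers have a positive first coordinate, and $\|\mu_g\|\le K$. Therefore
\[
e_1^\top\mu_q\ge\frac{\epsilon}{2J}\cdot\frac{2^J}{8K^4}-K\ge\frac{2^J}{K^4d}-K .
\]
This proves the theorem. \qed

\paragraph{Regularity of Gaussian samples.}
Let $G$ be the empirical distribution of $N$ samples from $\gamma$, where $C(\alpha)d\le N\le e^d$. With probability $1-e^{-\Omega(d)}$, three standard events hold:
\begin{itemize}
\item every sample has norm at most $3\sqrt d$;
\item $\|\bE_G[XX^\top]\|\le4$;
\item every slab of half-width $\alpha/8$ has $G$-mass at most $\alpha/4$.
\end{itemize}
The last follows from the Vapnik--Chervonenkis inequality, since such a slab has Gaussian mass at most $\alpha/10$. Now let $g\le2G/\alpha$. Then $\|\mu_g\|^2\le8/\alpha$. Also, $g$ puts at least half of its mass outside each such slab, so $\Sigma_g\succeq(\alpha^2/128)I$. Hence $G$ is $(\alpha,12/\alpha)$-regular.

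\section{Proof for Section~\ref{sec.mcd}}\label{app.mcd}

\begin{proof}[Proof of Lemma~\ref{lem.det}]
Let $A=(\det\Sigma_g)^{1/k}\Sigma_g^{-1}$ and $Y=(X-\mu_g)^\top A(X-\mu_g)$. Then $\det A=1$ and $\bE_g[Y]=k(\det\Sigma_g)^{1/k}$. The set $\{Y\le r\}$ has the volume of a ball of radius $\sqrt r$. Among sets of a given volume, the centered ball has the largest Gaussian mass. So $g(Y\le r)\le F_k(r)/\beta$, which means that the $u$-quantile of $Y$ is at least $F_k^{-1}(\beta u)$. Integrating over $u\in(0,1)$ gives $\bE_g[Y]\ge kc_k(\beta)$.

The quantity $c_k(\beta)$ is the mean of $\chi^2_k/k$ over its lowest $\beta$ fraction, so it is increasing and at most $1$. The remaining two bounds follow from Cauchy--Schwarz, using $\mathrm{Var}(\chi^2_k/k)=2/k$ and $\bE[(\chi^2_k/k)^2]\le3$.
\end{proof}

\section{Proof for Section~\ref{sec.upper}}\label{app.mve}

\begin{proof}[Proof of Theorem~\ref{thm.mve}]
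Let $\beta=(1+\beps)/2=1/(2(1-\epsilon))$. The pair $(0,F_d^{-1}(\beta)I)$ is feasible. Consider any feasible $(\mu,\Sigma)$ whose determinant is no larger. Write $D=(X-\mu)^\top\Sigma^{-1}(X-\mu)$, and let $E=\{D\le1+1/d\}$ have semi-axes $a_1\ge\dots\ge a_d$. Then
\[
\prod_{i=1}^da_i\le e^{1/2}F_d^{-1}(\beta)^{d/2}.
\]
Feasibility gives $p(E)\ge1/2$, so $\gamma(E)\ge(1/2-\epsilon)/(1-\epsilon)=1-\beta$.

The projection of $E$ along its longest axis also has Gaussian mass at least $1-\beta$. Comparing it with the centered ball of the same volume gives $\prod_{i\ge2}a_i\ge F_{d-1}^{-1}(1-\beta)^{(d-1)/2}$. By the central limit theorem,
\[
\log a_1\le\frac12+\frac d2\log F_d^{-1}(\beta)-\frac{d-1}2\log F_{d-1}^{-1}(1-\beta)=(1+o(1))\,z\sqrt{2d}.
\]
The set $E$ lies in a slab of half-width $a_d$, so $a_d\ge\sqrt{\pi/2}\,(1-\beta)$. If $\mu\neq0$, it also lies in the halfspace $\{x^\top\mu/\|\mu\|\ge\|\mu\|-a_1\}$, so $\|\mu\|\le a_1+z$. These inequalities give the claimed bounds on $\|\mu\|$ and on $\sqrt{\cond(\Sigma)}=a_1/a_d$. They also confine $(\mu,\Sigma)$ to a compact set. The constraint is continuous, so a solution exists.

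Since $\rho'$ is continuous with compact support, we may differentiate the constraint under the expectation. At a solution, the Fritz John conditions in the variables $(\mu,\Sigma^{-1})$ give multipliers $\lambda_0,\lambda_1\ge0$, not both zero, such that
\[
\lambda_1\,\bE_p[\rho'(D)(X-\mu)]=0,\qquad \lambda_1\,\bE_p[\rho'(D)(X-\mu)(X-\mu)^\top]=\lambda_0\Sigma .
\]
The Gaussian component of $p$ makes the second expectation positive definite. Hence both multipliers are positive, and~\eqref{eq.estimating} holds. The distribution $q\propto\rho'(D)\,p$ is the required elliptical stationary point.
\end{proof}

\end{document}
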